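# Small Ensembles Are Costly in Communication-Aware Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting reduces the communication of personalized collaborative PAC learning from about $d/\epsilon$ samples to about $d\log(1/\epsilon)$, but it replaces each player's hypothesis by an ensemble. We prove that this exchange is unavoidable and determine its rate. Suppose that $k$ players draw at most $sd/\epsilon$ samples in total, where $s$ is at most a small constant times $k$, and that each outputs a Boolean combination of $2m-1$ or $2m$ hypotheses. We construct a class of VC-dimension at most $d$ on which they must communicate
$$\Omega\left(d\cdot\min\left\{(k/s)^{1/(m-1)},\ \epsilon^{-1/m}\right\}\right)$$
bits, provided the minimum exceeds a constant. In particular, a proper learner needs either $\Omega(kd/\epsilon)$ samples or $\Omega(d/\epsilon)$ bits. We then give an algorithm for finite classes which shows that the bound is tight up to logarithmic factors for every $m$.

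## 1 Introduction

In personalized collaborative learning (Blum et al. 2017), $k$ players have different distributions labeled by one target from a class $H$ of VC-dimension $d$. Each player wants a classifier with error at most $\epsilon$ on its own distribution. Working alone, the players need $\tilde O(kd/\epsilon)$ samples and no communication. By pooling data they need only $\tilde O(d/\epsilon)$ samples when $k\ln k=O(d)$, but they transmit about that many. Blum, Heinecke, and Reyzin (2021) used boosting to keep this sample complexity while transmitting only $\tilde O(d)$ samples.

The first two algorithms are *proper*: each player ends with a member of $H$. The third returns a weighted vote of $O(\log(1/\epsilon))$ members. This difference matters when a classifier must be audited or run on a small device. It is natural to ask whether the communication savings survive with one hypothesis per player, or with a few.

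We show that they do not. For proper learners, saving more than a constant factor in samples already forces essentially the communication of pooling. From three hypotheses on, samples and communication can be traded against each other at a polynomial rate. When $d$, $k$ and $1/\epsilon$ are polynomially related, matching the guarantees of Blum, Heinecke, and Reyzin requires ensembles as large as theirs, up to a $\log\log(1/\epsilon)$ factor.

The body of the paper treats personalized learning. The Appendix contains the deferred proofs and a lower bound for centralized learning.

## 2 Previous work

Our starting point is the following pair of guarantees.

**Theorem 1** (Blum et al. 2017; Blum, Heinecke, and Reyzin 2021). *Let $k\ln k=O(d)$ and fix the confidence. There is a proper personalized learner that draws and transmits $\tilde O(\log(k)\,d/\epsilon)$ samples. There is a boosting-based learner that draws $\tilde O(\log(k)\,d/\epsilon)$ samples and transmits $\tilde O(\log(k)\,d\log(1/\epsilon))$ samples plus $\tilde O(k\log(d)\log(1/\epsilon))$ bits.*

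The second learner builds on the distributed boosting of Balcan et al. (2012).

The closest lower bound to ours is due to Kane et al. (2019). They show that two parties need $\tilde\Omega(1/\epsilon)$ communication to agree on one proper hypothesis for the class of singletons. Our construction also hides the good hypotheses among points that nobody holds. Their argument requires a shared output, however, whereas personalized learning needs no communication at all unless samples are limited. Their class also becomes easy with three hypotheses, since the majority of three distinct singletons is the zero function. Our bound covers personalized outputs and every ensemble size, and it grows linearly with $d$.

For a single player, properness costs at most a logarithmic factor in samples (Bousquet et al. 2020), and a majority of three hypotheses is sample-optimal (Aden-Ali et al. 2024; Rawal and Zhivotovskiy 2026). Hanashiro, Shetty, and Jaillet (2026) prove lower bounds for personalized learning with label noise, which concern samples rather than communication.

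We borrow two ideas. Lemma 7 is an information complexity argument in the style of Bar-Yossef et al. (2004). Its core is a variant of the distributed data processing inequality of Braverman et al. (2016), applied to a hide-and-seek problem like that of Shamir (2014). We prove the variant directly, because our observer also sees one player's entire input. Our algorithm combines halving (Littlestone 1988) with a minimax step related to the one Hanneke, Livni, and Moran (2021) use for online learning with sparse majorities.

## 3 Background

Let $X$ be a finite domain, $H\subseteq\{0,1\}^X$ a class, and $h^*\in H$ the target. Player $i$ has an unknown distribution $D_i$, and $\mathrm{err}_i(f)=\Pr_{x\sim D_i}[f(x)\ne h^*(x)]$. A player may privately draw a labeled sample at any time.

We use the broadcast model with public and private coins. The transcript so far and the public coins determine who writes the next bit, or that communication has ended. A center that has no data can be simulated by the players, so we omit it. A protocol *uses $M$ samples and $B$ bits* if these numbers bound the totals over all players in every execution. Messages are arbitrary, and sending a labeled point costs $O(\log|X|)$ bits.

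A *$T$-ensemble* is a classifier $x\mapsto g(h_1(x),\dots,h_T(x))$, where $h_1,\dots,h_T\in H$ and $g$ is any Boolean function. A *$T$-ensemble learner* is a protocol in which each player $i$ outputs a $T$-ensemble $f_i$ such that, for all $h^*,D_1,\dots,D_k$,
$$\Pr[\mathrm{err}_i(f_i)\le\epsilon\text{ for every }i]\ge0.99.$$
Each player may choose its own $g$. Proper learners are $1$-ensemble learners.

Throughout, $0<\epsilon<1$, the parameter $s>0$ measures the sample budget, and
$$m=\lceil T/2\rceil,\qquad R=\min\left\{(k/s)^{1/(m-1)},\ \epsilon^{-1/m}\right\},$$
with $R=1/\epsilon$ when $m=1$. Tildes hide factors polylogarithmic in $dk/\epsilon$. We do not optimize constants.

## 4 Communication cost of personalized learning with small ensembles

Our main result is the following lower bound. It allows any number of rounds and fully adaptive sampling.

**Theorem 2.** *There are absolute constants $c,R_0>0$ such that the following holds. Let $d\ge1+\log_2m$, $s\le ck$ and $R\ge R_0$. There is a class of VC-dimension at most $d$, on at most $d/\epsilon$ points, for which every $T$-ensemble learner that uses $sd/\epsilon$ samples needs at least $c\,dR$ bits.*

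Points of this class have $O(\log(d/\epsilon))$-bit descriptions. The bound is therefore $\tilde\Omega(dR)$ even if each transmitted sample costs one unit. It also holds under classification noise with known rates, since noiseless players can add the noise themselves.

Table 1 combines Theorem 2 with the upper bound of Section 5.

**Table 1: Communication by ensemble size, in the regime of Corollary 13**

| Output | Samples drawn | Bits communicated |
|---|---|---|
| Proper, learning alone | $\tilde O(kd/\epsilon)$ | $0$ |
| $T=1,2$ | $sd/\epsilon$ | $\tilde\Theta(d/\epsilon)$ |
| $T=3,4$ | $sd/\epsilon$ | $\tilde\Theta(d\min\{k/s,\ \epsilon^{-1/2}\})$ |
| $T=2m-1,2m$ | $sd/\epsilon$ | $\tilde\Theta(d\min\{(k/s)^{1/(m-1)},\ \epsilon^{-1/m}\})$ |

Theorem 2 limits both algorithms of Theorem 1. Taking $T=1$ and $s=ck$ shows that the first has essentially optimal communication among sample-efficient proper learners.

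**Corollary 3.** *For all $d,k\ge1$ and $\epsilon\le1/R_0$, there is a class of VC-dimension at most $d$ for which every proper learner needs $\Omega(kd/\epsilon)$ samples or $\Omega(d/\epsilon)$ bits.*

The second has essentially optimal ensemble size.

**Corollary 4.** *Let $d$, $k$ and $1/\epsilon$ be polynomially related. If every class of VC-dimension at most $d$ has a $T$-ensemble learner that draws $\tilde O(d/\epsilon)$ samples and transmits $\tilde O(d)$ samples and bits, then $T=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$.*

*Proof.* We may assume that $\epsilon$ is small and $T\le\log(1/\epsilon)$. Theorem 2 with polylogarithmic $s$ forces $R\le\mathrm{polylog}(1/\epsilon)$. On the other hand, $R^m\ge\min\{k/s,1/\epsilon\}=\epsilon^{-\Omega(1)}$. Take logarithms. ∎

### 4.1 The hard instance

Fix integers $b,m\ge1$ and $r\ge2^{13}$, and put
$$N=mr,\qquad \gamma=1/64,\qquad \mu=32\epsilon(er)^m.$$
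Assume $\mu\le1$, and note that $\binom Nm\le(er)^m$.

The domain consists of a dummy point $\bot$ and all triples $(j,A,y)$, where $j\in[b]$ is a *block*, $A$ is an $m$-subset of $[N]$, and $y\in\{0,1\}$. For each $\mathbf a\in[N]^b$, the class contains the hypothesis
$$h_{\mathbf a}(\bot)=0,\qquad h_{\mathbf a}(j,A,y)=y\oplus\mathbf 1[a_j\in A].$$

**Lemma 5.** *The class has VC-dimension at most $b(1+\log_2m)$, and $|X|\le b/\epsilon$.*

*Proof.* No shattered set contains $\bot$. Suppose $v$ points of block $j$ are shattered, and let $(j,A,y)$ be one of them. The $2^{v-1}$ patterns that label it $1-y$ need distinct values $a_j\in A$, so $2^{v-1}\le m$. Also $|X|\le1+2b(er)^m\le1+b/(16\epsilon)\le b/\epsilon$. ∎

We choose the distributions at random, in three steps.

1. Independently for each block $j$, choose a *planted set* $\Gamma_j\subseteq[N]$. Its size is $1$ or $2$ with equal probability, and it is uniform given its size. Write $\Gamma=(\Gamma_1,\dots,\Gamma_b)$.
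2. For each player $i$ and block $j$, form $Z_{ij}$ by including each element of $[N]\setminus\Gamma_j$ independently with probability $1-\gamma$.
3. A draw from $D_i$ is $\bot$ with probability $1-\mu$. Otherwise it is $(j,A,y)$, where $j$ and $y$ are uniform and $A$ is a uniform $m$-subset of $Z_{ij}$. If $|Z_{ij}|<m$, the draw is $\bot$ instead.

The target is $h_{\mathbf a}$ with $a_j=\min\Gamma_j$. Every point $(j,A,y)$ with $A\subseteq Z_{ij}$ has label $y$ and satisfies
$$D_i(j,A,y)\ge\frac{\mu}{2b\binom Nm}\ge\frac{16\epsilon}b.\tag{1}$$

The labels are thus known in advance, and the difficulty lies in expressing them with few hypotheses. To do so, player $i$ needs elements outside $Z_{ij}$. Planted elements serve all players, but finding them takes communication. Finding the other elements outside $Z_{ij}$ takes many samples from $D_i$ itself.

### 4.2 The lower bound

Fix a deterministic protocol whose outputs are $2m$-ensembles and whose costs satisfy
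$$M\le\frac{2^{-13}\,kb}{\epsilon\,(er)^{m-1}},\tag{2}$$
$$B\le2^{-39}\,bN.\tag{3}$$

Let $L_{ij}\subseteq[N]$ consist of the $j$-th coordinates of the hypotheses in $f_i$, padded with the smallest unused elements to size exactly $2m$. Say that $f_i$ *misses* an $m$-set $A$ in block $j$ if $f_i(j,A,y)\ne y$ for some $y$. We first show that every combining function misses many sets.

**Lemma 6.** *In every block $j$, the classifier $f_i$ misses at least half of the $m$-subsets of $L_{ij}$.*

*Proof.* Let $A$ and $A'$ be complementary $m$-subsets of $L_{ij}$. For $a\in L_{ij}$ we have $\mathbf 1[a\in A]=1\oplus\mathbf 1[a\in A']$. Each hypothesis in the ensemble therefore takes the same value on $(j,A,0)$ as on $(j,A',1)$, and so does $f_i$. Hence $f_i$ misses $A$ or $A'$. ∎

The next lemma says that the players rarely find planted elements. It holds for any number of samples.

**Lemma 7.** *Assume (3). For every player $i$ and a uniformly random block $j$,*
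$$\Pr\big[|\Gamma_j|=2\text{ and }L_{ij}\cap\Gamma_j\ne\emptyset\big]\le1/16.$$

Call the pair $(i,j)$ *bad* if $f_i$ misses some $A\subseteq Z_{ij}$ in block $j$. A player with few samples and no planted element cannot reliably avoid this.

**Lemma 8.** *Assume (2) and (3). A uniformly random pair $(i,j)$ is bad with probability at least $5/32$.*

Both lemmas are proved in Appendix A. Together they give the lower bound for our instance.

**Proposition 9.** *No $2m$-ensemble learner for this class satisfies both (2) and (3).*

*Proof.* Given such a learner, fix its coins so that it succeeds with probability at least $0.99$ over the random instance and the samples. By Lemma 8, the fraction of bad pairs has mean at least $5/32$. It therefore exceeds $1/16$ with probability at least $3/32$. In that event some player has more than $b/16$ bad blocks, and by (1) its error exceeds $\epsilon$. This is a contradiction. ∎

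*Proof of Theorem 2.* Take $c=2^{-58}$, $R_0=2^{30}$, and
$$b=\lfloor d/(1+\log_2m)\rfloor,\qquad r=\lfloor2^{-17}R\rfloor.$$
Then $r\ge2^{13}$, $r\ge2^{-18}R$ and $er\le2^{-15}R$. Since $R^m\le1/\epsilon$, we have $\mu\le1$. Since $1+\log_2m\le m$, we have $b\ge d/(2m)\ge2^{-m}d$. Lemma 5 gives the claimed dimension and domain size.

We check that $M=sd/\epsilon$ satisfies (2). If $m=1$, this follows from $b=d$ and $s\le2^{-13}k$. If $m\ge2$, then $(er)^{m-1}\le2^{-15(m-1)}k/s$, so the right side of (2) is at least $2^{14m-28}sd/\epsilon\ge sd/\epsilon$.

By Proposition 9, (3) must fail. Thus $B>2^{-39}bmr\ge2^{-58}dR$. ∎

## 5 Communication-efficient personalized learning with small ensembles

We now show that both terms in $R$ are correct. The players maintain a public distribution $\pi$ on $H$. Each player also uses its share of the samples to find a private set $V_i$ of moderately accurate hypotheses. It then seeks a distribution on $V_i$ that is nowhere much worse than $\pi$. A small majority drawn from that distribution benefits from both the private and the public data.

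Write $\pi[x,y]=\Pr_{h\sim\pi}[h(x)=y]$, and set
$$\Lambda=\ln|H|,\qquad\theta=\frac1{192R},\qquad\alpha=\frac{k\epsilon}s,\qquad t=\left\lceil\frac{32}\epsilon\ln\big(400(2k+\Lambda)\big)\right\rceil.$$
Say that $\pi$ *covers* a distribution $\rho$ on $H$ if $\rho[x,y]\le2\pi[x,y]+\theta$ for all $(x,y)$. A player can check this without knowing $D_i$.

A *hint* is a broadcast pair $(x,y)\in X\times\{0,1\}$. On receiving it, everyone doubles the $\pi$-weight of the hypotheses with $h(x)=y$ and renormalizes. A hint need not be a drawn sample, and its label may be wrong. The next lemma shows that a player with no covered distribution can always give a useful hint.

**Lemma 10.** *Suppose $\pi$ covers no distribution on a nonempty set $V\subseteq H$. There is a distribution over hints, depending only on $\pi$ and $V$, that increases $\ln\pi(h)$ by at least $\theta/2$ in expectation for every $h\in V$ with $\pi(h)>0$.*

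**Algorithm 1: Personalized Learning with Hints**

Initialize $\pi$ to be uniform on $H$. For $i=1,\dots,k$, player $i$ does the following.

1. Draw $\lceil(\Lambda+\ln(400k))/\alpha\rceil$ samples. Let $V_i$ be the set of hypotheses consistent with them.
2. Repeat the following round, stopping after the first round in which a test is passed.
   - (a) While $\pi$ covers no distribution on $V_i$, broadcast a hint drawn as in Lemma 10. Then choose a covered distribution $\rho$ on $V_i$.
   - (b) With probability $1/t$, let $f$ be the majority of $2m-1$ independent draws from $\rho$, and test it on $t$ fresh samples. If its empirical error is at most $3\epsilon/4$, the test is passed and $f_i=f$.
   - (c) Draw one fresh sample $(x,y)$. If $\pi[x,1-y]>\theta$, broadcast it, and everyone conditions $\pi$ on $h(x)=y$.
3. Announce the end of the turn and the number of samples drawn.

For the analysis, let $q_\pi(x)=\pi[x,1-h^*(x)]$ and
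$$\lambda_i(\pi)=\mathbb E_{x\sim D_i}\big[q_\pi(x)\,\mathbf 1[q_\pi(x)>\theta]\big].$$
This quantity is a lower bound on the expected increase of $\ln\pi(h^*)$ in step (c). It also controls the error in step (b).

**Lemma 11.** *Suppose $\pi$ covers $\rho$, and $\mathrm{err}_i(h)\le\alpha$ for every $h$ in the support of $\rho$. The majority $f$ of $2m-1$ independent draws from $\rho$ satisfies $\mathbb E\,\mathrm{err}_i(f)\le6\lambda_i(\pi)+\epsilon/16$.*

So in each round, either a test is likely to pass or the public distribution improves. This yields the following guarantee, proved with the two lemmas in Appendix B.

**Theorem 12.** *Let $H$ be finite and $1\le s\le k$. With a suitable cutoff, Algorithm 1 is a $T$-ensemble learner whose outputs are unweighted majorities of $2m-1$ hypotheses. It uses*
$$M=O\left(\frac{s\ln|H|+k\ln(2k)}\epsilon\right)$$
*samples, and communicates $O(R\ln|H|)$ labeled points plus $O(R\ln|H|+k\log M)$ bits.*

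**Corollary 13.** *Let $k\ln k=O(d)$, and consider classes of VC-dimension at most $d$ on at most $d/\epsilon$ points. There is $P=O(\log(d/\epsilon))$ such that, under the hypotheses of Theorem 2 and for $s\ge P$, the optimal worst-case communication of $T$-ensemble learning with $sd/\epsilon$ samples is $\tilde\Theta(dR)$ bits.*

*Proof.* The lower bound is Theorem 2. By Sauer's lemma, $\ln|H|=O(d\log(d/\epsilon))$. Apply Theorem 12 with $s/P$ in place of $s$. For suitable $P$ this meets the sample budget, and it increases $R$ by a factor of at most $P$. ∎

The same proof, with polylogarithmic $P$, covers every domain whose points have polylogarithmic descriptions. We do not claim a matching upper bound for infinite classes, and Algorithm 1 need not be computationally efficient.

## Appendix A: Communication Cost of Personalized Learning with Small Ensembles

Give each player $p$ a tape of $M$ independent samples from $D_p$, of which it reads a prefix. Let $W_p$ consist of this tape and the sets $Z_{p1},\dots,Z_{pb}$, and let $\Pi$ be the transcript. Write $\Pr_\Gamma$ and $\mathbb E_\Gamma$ for probability and expectation given $\Gamma$.

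Under $\Pr_\Gamma$, the variables $W_1,\dots,W_k$ are independent. The inputs that produce a given transcript form a product set, so these variables remain independent given $\Pi$.

### Proof of Lemma 7

*Step 1: the transcript says little about a typical element.* Fix $\Gamma$. For $a\notin\Gamma_j$, define
$$\xi_{pja}=\frac{\mathbf 1[a\notin Z_{pj}]}\gamma-1,\qquad\Delta_{pja}=\mathbb E_\Gamma[\xi_{pja}\mid\Pi],\qquad v_\Gamma(j,a)=\sum_p\mathbb E_\Gamma\,\Delta_{pja}^2.$$
The variables $\xi_{pja}$ are independent with mean zero. Given $\Pi$, the probability that $a\notin Z_{pj}$ is $\gamma(1+\Delta_{pja})$. Pinsker's inequality therefore gives $I(\xi_{pja};\Pi)\ge2\gamma^2\,\mathbb E_\Gamma\Delta_{pja}^2$, in nats. By independence, these mutual informations sum to at most the entropy of $\Pi$, which is at most $B$. Hence
$$\sum_j\sum_{a\notin\Gamma_j}v_\Gamma(j,a)\le\frac B{2\gamma^2}.\tag{4}$$

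*Step 2: planting one more element.* Fix $j$ and $a\notin\Gamma_j$, and drop these two subscripts from $\xi$ and $\Delta$. Let $\Gamma'$ be $\Gamma$ with $a$ added to $\Gamma_j$. Then $\Pr_{\Gamma'}$ is $\Pr_\Gamma$ conditioned on $a\notin Z_{pj}$ for all $p$. Its density with respect to $\Pr_\Gamma$ is $\prod_p(1+\xi_p)$.

The event $E=\{a\in L_{ij}\}$ is determined by $\Pi$ and $W_i$. Put $Q=\prod_{p\ne i}(1+\Delta_p)\ge0$. Conditional independence gives
$$\Pr\nolimits_{\Gamma'}[E^c]=\mathbb E_\Gamma\big[\mathbf 1_{E^c}(1+\xi_i)\,Q\big].$$
We have $\mathbf 1_{E^c}Q\ge1-\mathbf 1_E-(1-Q)_+$. Also, $1+\xi_i$ has mean $1$ and lies in $[0,1/\gamma]$. Therefore
$$\Pr\nolimits_{\Gamma'}[E]\le\gamma^{-1}\big(\Pr\nolimits_\Gamma[E]+\mathbb E_\Gamma(1-Q)_+\big).$$

Let $\Sigma_1=\sum_{p\ne i}\Delta_p$ and $\Sigma_2=\sum_{p\ne i}\Delta_p^2$. We claim that
$$(1-Q)_+\le|\Sigma_1|+2\sqrt{\Sigma_2}.$$
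This is immediate if $\Sigma_2\ge1/4$. Otherwise $|\Delta_p|\le1/2$ for all $p\ne i$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get $Q\ge e^{\Sigma_1-\Sigma_2}\ge1+\Sigma_1-\Sigma_2$, and the claim follows.

For $p\ne p'$, conditional independence gives $\mathbb E_\Gamma[\Delta_p\Delta_{p'}]=\mathbb E_\Gamma[\xi_p\xi_{p'}]=0$. Thus $\mathbb E_\Gamma\Sigma_1^2=\mathbb E_\Gamma\Sigma_2\le v_\Gamma(j,a)$. By Jensen's inequality,
$$\Pr\nolimits_{\Gamma'}[a\in L_{ij}]\le\gamma^{-1}\left(\Pr\nolimits_\Gamma[a\in L_{ij}]+3\sqrt{v_\Gamma(j,a)}\right).\tag{5}$$

*Step 3: averaging.* Draw $j$ uniformly, then $\Gamma$ conditioned on $|\Gamma_j|=1$, then $a$ uniformly outside $\Gamma_j$. The resulting $\Gamma'$ has the law of the planted sets conditioned on size $2$ in block $j$. Given $j$ and $\Gamma'$, the element $a$ is uniform in $\Gamma'_j$. So the average of the left side of (5) is
$$\tfrac12\,\mathbb E\big[\,|L_{ij}\cap\Gamma_j|\ \big|\ |\Gamma_j|=2\,\big],$$
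which is at least the probability in the lemma.

On the right side, $\Pr_\Gamma[a\in L_{ij}]$ averages to at most $2m/(N-1)\le4/r\le2^{-11}$. Each possible triple $(j,\Gamma,a)$ has probability $2\Pr[\Gamma]/(b(N-1))$. By (4) and (3), $v_\Gamma(j,a)$ averages to at most
$$\frac B{\gamma^2b(N-1)}\le2^{-26}.$$
Another use of Jensen's inequality bounds the average of (5) by $64(2^{-11}+3\cdot2^{-13})=7/128<1/16$. ∎

### Proof of Lemma 8

Let $S_{ij}\subseteq Z_{ij}$ be the union of the sets $A$ over all samples $(j,A,y)$ that player $i$ reads. Given the instance and the past, each draw differs from $\bot$ with probability at most $\mu$. For a uniform pair $(i,j)$, (2) therefore gives
$$\mathbb E|S_{ij}|\le\frac{m\mu M}{kb}\le\frac{eN}{256}\le\frac N{64}.$$
Let $G$ be the event that $|\Gamma_j|=2$, $L_{ij}\cap\Gamma_j=\emptyset$ and $|S_{ij}|\le N/4$. By Lemma 7 and Markov's inequality,
$$\Pr[G]\ge\frac12-\frac1{16}-\frac1{16}=\frac38.$$

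Fix $(i,j)$. Condition on $\Gamma$, on all $W_p$ with $p\ne i$, on the sizes $|Z_{i1}|,\dots,|Z_{ib}|$, and on the complete sequence $\sigma$ of samples that player $i$ reads. This determines $f_i$, $L_{ij}$, $S_{ij}$ and whether $G$ holds. It also determines
$$U=[N]\setminus(\Gamma_j\cup S_{ij}),\qquad K=N-|\Gamma_j|-|Z_{ij}|.$$

We claim that $U\setminus Z_{ij}$ is now a uniform $K$-subset of $U$. With the other tapes fixed, player $i$ reads exactly $\sigma$ if and only if its tape begins with $\sigma$. Given the sets $Z_{ij'}$, the probability of this is zero unless $S_{ij'}\subseteq Z_{ij'}$ for every $j'$. When these inclusions hold, it depends only on the sizes of the sets. Before conditioning on $\sigma$, the sets are independent and uniform given their sizes, so the claim follows from Bayes' rule.

Suppose $G$ holds. Then $|U|\ge N/2\ge2m$ and $L_{ij}\subseteq U\cup S_{ij}$. Choose an injection $\phi:L_{ij}\to U$ that fixes every element of $L_{ij}\cap U$, and let
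$$Y=\{a\in L_{ij}:\phi(a)\in Z_{ij}\}.$$
Then $Y\subseteq Z_{ij}$, because the elements moved by $\phi$ lie in $S_{ij}$. By the claim, the expected size of $L_{ij}\setminus Y$ is $2mK/|U|\le4mK/N$. Hence $|Y|\ge m$ with probability at least $1-4K/N$.

The claim also shows that the law of $Y$ is invariant under permutations of $L_{ij}$. Given $|Y|\ge m$, a uniform $m$-subset of $Y$ is therefore a uniform $m$-subset of $L_{ij}$. By Lemma 6, it is missed with probability at least $1/2$. So $(i,j)$ is bad with conditional probability at least $1/2-2K/N$.

Finally, $\mathbb EK\le\gamma N$. Removing the conditioning gives
$$\Pr[(i,j)\text{ is bad}]\ge\tfrac12\Pr[G]-2\gamma\ge\frac3{16}-\frac1{32}=\frac5{32}.\qquad∎$$

## Appendix B: Communication-Efficient Personalized Learning with Small Ensembles

### Proof of Lemma 10

Consider the finite zero-sum game in which the minimizer chooses $h\in V$, the maximizer chooses $(x,y)$, and the payoff is $\mathbf 1[h(x)=y]-2\pi[x,y]$. Since no distribution on $V$ is covered, the value is at least $\theta$. By the minimax theorem, there is a distribution $\nu$ over pairs such that
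$$\Pr\nolimits_\nu[h(x)=y]\ge2u+\theta\quad\text{for all }h\in V,\qquad\text{where }u=\mathbb E_\nu\,\pi[x,y].$$
A hint $(x,y)$ changes $\ln\pi(h)$ by $\mathbf 1[h(x)=y]\ln2-\ln(1+\pi[x,y])$. Under $\nu$, the expected change is at least $(2u+\theta)\ln2-u\ge\theta/2$. ∎

### Proof of Lemma 11

The majority is wrong at $x$ only if at least $m$ of the $2m-1$ draws are wrong there. Each draw is wrong with probability $q_\rho(x)$.

If $q_\pi(x)>\theta$, covering gives $q_\rho(x)\le3q_\pi(x)$. By Markov's inequality, the majority is wrong with probability at most $2q_\rho(x)\le6q_\pi(x)$. These points contribute at most $6\lambda_i(\pi)$.

If $q_\pi(x)\le\theta$, then $q_\rho(x)\le3\theta$. By a union bound, the majority is wrong with probability at most
$$\binom{2m-1}mq_\rho(x)^m\le4^{m-1}q_\rho(x)^m\le(12\theta)^{m-1}\min\{q_\rho(x),3\theta\}.$$
Since $\mathbb E_{D_i}q_\rho\le\alpha$, these points contribute at most $(16R)^{-(m-1)}\min\{\alpha,3\theta\}$. If $R=\epsilon^{-1/m}$, this is at most $(16R)^{-m}\le\epsilon/16$. Otherwise $m\ge2$ and $R^{m-1}=k/s$, so it is at most $\alpha s/(16k)=\epsilon/16$. ∎

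### Proof of Theorem 12

Draw the samples for step 1 in advance. Each $V_i$ contains $h^*$. By a union bound over players and hypotheses, with probability at least $1-1/400$ we have $\mathrm{err}_i(h)\le\alpha$ for all $i$ and all $h\in V_i$. Fix samples with this property. We first analyze the algorithm without a cutoff. The expectation bounds below hold for the process stopped after any fixed number of actions, and extend to the whole process by monotone convergence.

*Communication.* The potential $\ln(1/\pi(h^*))$ starts at $\Lambda$ and is always finite and nonnegative. By Lemma 10, each hint lowers it by at least $\theta/2$ in conditional expectation. A broadcast in step (c) lowers it by $-\ln(1-q_\pi(x))\ge q_\pi(x)$. So step (c) lowers it by at least $\lambda_i(\pi)$ in conditional expectation, where $\pi$ is the distribution at the end of step (a). Hence
$$\frac\theta2\,\mathbb E[\text{number of hints}]+\mathbb E\sum_{\text{rounds}}\lambda_i(\pi)\le\Lambda.\tag{6}$$
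Step (c) broadcasts with probability at most $\lambda_i(\pi)/\theta$. The expected number of broadcast points is therefore at most $2\Lambda/\theta=384R\Lambda$.

*Samples.* By Lemma 11 and Markov's inequality, a tested majority has error above $\epsilon/2$ with probability at most $12\lambda_i(\pi)/\epsilon+1/8$. By a Chernoff bound, one with error at most $\epsilon/2$ fails its test with probability at most $e^{-t\epsilon/24}\le1/8$. So a round contains a passed test with conditional probability at least
$$\frac1t\left(\frac34-\frac{12\lambda_i(\pi)}\epsilon\right).$$
At most $k$ tests are passed in total. By (6), the total number $J$ of rounds satisfies
$$\mathbb EJ\le\frac43kt+\frac{16\Lambda}\epsilon=O\left(\frac{\Lambda+k\ln(2k)}\epsilon\right),$$
where we used $k\ln(2k+\Lambda)\le k\ln(2k)+\Lambda/2$. Each round draws two samples in expectation. Step 1 draws at most $k+s(\Lambda+\ln(400k))/\epsilon$ samples over all players. Since $1\le s\le k$, the expected total is within the stated bound.

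*Correctness.* The expected number of tests is $\mathbb EJ/t\le2k+\Lambda$. By a Chernoff bound, a classifier with error above $\epsilon$ passes with probability at most $e^{-t\epsilon/32}\le1/(400(2k+\Lambda))$. So such a classifier is accepted with probability at most $1/400$.

*Cutoff.* Abort just before the number of samples or of broadcast points would exceed $400$ times the corresponding bound on its expectation. Unfinished players then output a fixed hypothesis. The active player knows both running totals because of step 3, so it can enforce the cutoff. By Markov's inequality, an abort has probability at most $2/400$, and the total failure probability is at most $0.01$. Each message needs $O(1)$ bits to indicate its type, and step 3 costs $O(k\log M)$ bits in all. ∎

## Appendix C: Centralized Learning with Small Ensembles

In centralized learning, all players must output the same classifier. Here additional samples do not help, so the term $(k/s)^{1/(m-1)}$ in $R$ is a benefit of personalization.

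**Theorem 14.** *Let $d\ge1+\log_2m$, $\epsilon^{-1/m}\ge R_0$ and $k\ge24\cdot2^m\ln(1/\epsilon)$. There is a class of VC-dimension at most $d$, on at most $d/\epsilon$ points, for which every centralized $T$-ensemble learner needs at least $c\,d\,\epsilon^{-1/m}$ bits, whatever its sample budget.*

*Proof.* Choose $b$ and $r$ as in the proof of Theorem 2, with $\epsilon^{-1/m}$ in place of $R$. It suffices to rule out (3). Suppose that (3) holds, and fix the coins as in Proposition 9.

Call block $j$ *spread* if every $2m$-set disjoint from $\Gamma_j$ is contained in $Z_{ij}$ for at least $2^{-m-1}k$ players $i$. Given $\Gamma$, such a set is contained in each $Z_{ij}$ independently with probability $(1-\gamma)^{2m}\ge2^{-m}$. There are at most $(er)^{2m}\le\epsilon^{-2}$ such sets. By Chernoff and union bounds, a block fails to be spread with probability at most $\epsilon^{-2}\exp(-2^{-m}k/8)\le\epsilon\le1/16$.

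By Lemma 7, the expected fraction of blocks that are spread and satisfy $L_{1j}\cap\Gamma_j=\emptyset$ is at least $3/8$. This fraction exceeds $1/4$ with probability at least $1/8$.

In each such block, Lemma 6 shows that $f_1$ misses at least $\frac12\binom{2m}m\ge2^{m-1}$ subsets of $L_{1j}$. By (1), the block adds at least
$$2^{-m-1}\cdot2^{m-1}\cdot\frac{16\epsilon}b=\frac{4\epsilon}b$$
to $\frac1k\sum_i\mathrm{err}_i(f_1)$. So with probability at least $1/8$, the common classifier has error above $\epsilon$ for some player, a contradiction. ∎
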